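# Lie-Algebraic Growth and the Dimension of Approximate Koopman Bilinear Models of Analytic Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a bilinear model must be to predict a real-analytic control-affine system in $\mathbb R^n$ with worst-case error $\varepsilon$. The inputs are bounded, the initial states range over a convex body, and the horizon is fixed so that the trajectories stay in a compact set. We bound the dimension from both sides by the growth of the generated Lie algebra. First, with arbitrary nonlinear encoders and decoders, the dimension stays bounded as $\varepsilon\to0$ if and only if this algebra is finite-dimensional. Next, let $\ell=\log(1/\varepsilon)$. For generic systems with $n\ge2$, the least dimension of an approximate Koopman bilinear embedding is $\ell^{\,n+o(1)}$, and no encoder and decoder can bring the dimension below $\ell^{\,n/2-o(1)}$. Finally, for Hamiltonian systems, quantization gives a bilinear model with a quadratic decoder and dimension $O(\ell^{\,n/2+1})$. For generic Hamiltonian systems, the optimal dimension is therefore the square root of the optimal embedding dimension, up to a factor $\ell^{\,1+o(1)}$.

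**Index Terms:** Koopman operator, bilinearization, Lie algebra, approximation theory, quantization.

## I. Introduction

Koopman methods replace a nonlinear system by linear dynamics on observables [2]. For a control-affine system

$$\dot x=X_0(x)+\sum_{j=1}^m u_jX_j(x),\qquad x\in M\subseteq\mathbb R^n,\tag{1}$$

they lead to bilinear models [3]

$$\dot z=A_0z+\sum_{j=1}^m u_jA_jz,\qquad z(0)=\Psi(x(0))\in\mathbb C^N.\tag{2}$$

The encoder $\Psi$ is either a prescribed dictionary or a neural network, and the decoder that returns the state may be nonlinear as well; see [4], [5] for learned latent models.

Katayama and Susuki [1] proved that an exact embedding of (1) into (2) forces $\mathfrak Y=\operatorname{Lie}(X_0,\dots,X_m)$ to be finite-dimensional. A planar example led them to suggest that exact embeddings are nongeneric. They proposed, as future work, a quantitative theory of bilinear approximation based on norms on $\mathfrak Y$. The basic question of such a theory is the subject of this paper: *what is the least $N$ that achieves error $\varepsilon$, when the encoder, the matrices, and the decoder are all chosen optimally?*

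Several earlier studies bound $N$ from above. Bilinear approximation is classical [6]. Carleman truncations converge exponentially under local hypotheses [7], which gives dimension of order $\log^n(1/\varepsilon)$, and signatures provide universal bilinear models [8], [9]. Lower bounds have been obtained for more restricted models. Entropy bounds the dimension of linear predictors of autonomous systems over long horizons [10]. Lifted models that are linear in the input have a structural bias [11], and Lie-algebraic error estimates are available for sequence models of limited depth [12]. These results do not bound the dimension of a general model (2) with a nonlinear decoder. Without inputs there is no growing bound at all, since the latent state $(x(0),1,t)$ determines $x(t)$.

We work with real-analytic vector fields, bounded inputs, and a fixed horizon on which trajectories stay in a compact set. With $\ell=\log(1/\varepsilon)$, the contributions are as follows.

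1. Lower and upper bounds on $N$ in terms of the growth of $\mathfrak Y$, with no regularity assumed of the encoder or decoder (Theorem 1). For polynomial systems with rational coefficients, both bounds involve only the dimensions of the bracket spaces used in [1] (Corollary 1).
2. A proof that, when nonlinear decoders are allowed, the necessary condition of [1] is necessary and sufficient for $N$ to stay bounded (Theorem 2).
3. For generic systems with $n\ge2$, the exact exponent $N=\ell^{\,n+o(1)}$ for approximate embeddings and for linear decoders, and the bound $N\ge\ell^{\,n/2-o(1)}$ for all decoders (Theorem 3).
4. For Hamiltonian systems, a model with a quadratic decoder and $N=O(\ell^{\,n/2+1})$ (Theorem 4).

The last two results show that, for generic Hamiltonian systems with at least two degrees of freedom, the smallest highly accurate bilinear models do not come from nearly invariant spaces of observables. Our smaller model propagates wave functions of half of the variables.

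Section II fixes the setting. Section III states the results, Section IV treats a chain of oscillators, and Section V lists what remains open. The longer proofs are in the appendices.

## II. Preliminaries

### A. Systems and flows

The following assumption is in force throughout.

**Assumption 1.** The set $M\subseteq\mathbb R^n$ is open and connected, $m\ge1$, and $X_0,\dots,X_m$ are real analytic on $M$. The set $\Omega\subset M$ is compact and convex, with the origin in its interior. For a fixed $T>0$, let $\mathcal U$ be the set of measurable inputs $u:[0,T]\to[-1,1]^m$. Every solution of (1) with $x(0)\in\Omega$ and $u\in\mathcal U$ exists on $[0,T]$ and stays in a compact set $\Omega'\subset M$.

We give $\mathcal U$ the $L^1$ topology and write $X_u=X_0+\sum_ju_jX_j$. The flow of (1) is $\Phi_u^t$, and the transition matrix of (2) is $G_u^t$. The Lie derivative is $L_Xf=df\,X$, and $[X,Y]=DY\,X-DX\,Y$.

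The letters $c,C$ denote positive constants that may change from line to line. They may depend on the data of Assumption 1 and on fixed parameters, but not on $\varepsilon$, $k$, $K$, or the model. Estimates involving $\ell=\log(1/\varepsilon)$ are asserted for sufficiently small $\varepsilon>0$.

### B. Growth of the generated Lie algebra

This subsection introduces a norm on brackets. For a word $w=(j_1,\dots,j_l)$ of length $|w|=l$, put $X_w=[X_{j_1},[\dots,[X_{j_{l-1}},X_{j_l}]\dots]]$. As in [1], let

$$\mathfrak Y^{(k)}=\operatorname{span}_{\mathbb R}\{X_w:1\le|w|\le k\},\qquad \mathfrak Y=\bigcup_k\mathfrak Y^{(k)}.$$

For $Y\in\mathfrak Y^{(k)}$, define

$$\|Y\|_k=\min\Big\{\sum_w|c_w|:\ Y=\sum_{|w|\le k}c_wX_w\Big\}.$$

This norm is nonincreasing in $k$. By the Jacobi identity, $\operatorname{ad}_{X_w}$ is a signed sum of $2^{|w|-1}$ products of the operators $\operatorname{ad}_{X_j}$. Hence

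$$\|[Y,Y']\|_{k+k'}\le2^k\|Y\|_k\|Y'\|_{k'}.\tag{3}$$

Let $J^kY$ be the vector of Taylor coefficients of $Y$ at the origin up to order $k$. It lies in a Euclidean space of dimension at most $n(k+1)^n$.

**Definition 1.** The *growth function* of $\mathfrak Y$ is $\gamma(k)=\dim\mathfrak Y^{(k)}$. For $b\ge1$, the *numerical growth function* $\gamma_b(k)$ is the least dimension of a real subspace $S$ such that

$$\operatorname{dist}(J^kY,S)\le k^{-bk}\|Y\|_k\qquad\text{for all }Y\in\mathfrak Y^{(k)}.$$

Thus $\gamma_b(k)$ is a numerical rank of the matrix of Taylor coefficients of the brackets. It is at most $\gamma(k)$ and at most $n(k+1)^n$.

### C. Divergence-free and Hamiltonian vector fields

Let $n=2\nu$ and $x=(q,p)$. A vector field is *Hamiltonian* if it has the form $(\partial_pH,-\partial_qH)$. Its Lie derivative is then $f\mapsto\{f,H\}=\partial_qf\cdot\partial_pH-\partial_pf\cdot\partial_qH$. We call (1) Hamiltonian if all of $X_0,\dots,X_m$ are.

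For $n\ge2$, let $(\mathfrak s_l)_{l\ge1}$ denote either of two families: the divergence-free fields, or (for even $n$) the Hamiltonian fields, whose components are homogeneous polynomials of degree $l$. Then $\mathfrak s_1$ is the special linear or the symplectic algebra.

We use the standard fact that each $\mathfrak s_l$ is an irreducible $\mathfrak s_1$-module [13]. It is the kernel of the contraction $\operatorname{Sym}^lV^*\otimes V\to\operatorname{Sym}^{l-1}V^*$ in the first case and $\operatorname{Sym}^{l+1}V^*$ in the second, where $V=\mathbb R^n$. The submodule $[\mathfrak s_2,\mathfrak s_l]$ of $\mathfrak s_{l+1}$ is nonzero, because $[x_i^2\partial_j,x_j^l\partial_i]\ne0$ for distinct (in the Hamiltonian case, conjugate) coordinates $x_i,x_j$. Therefore

$$[\mathfrak s_2,\mathfrak s_l]=\mathfrak s_{l+1},\qquad\dim\mathfrak s_l\ge c\,l^{\,n-1}.\tag{4}$$

## III. Main results: Lie-algebraic bounds on the model dimension

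### A. Problem statement

This subsection defines the classes of models to be compared.

**Definition 2.** An *$\varepsilon$-predictor* of dimension $N$ consists of matrices $A_0,\dots,A_m\in\mathbb C^{N\times N}$ and arbitrary maps $\Psi:\Omega\to\mathbb C^N$ and $\Lambda:\mathbb C^N\to\mathbb C^n$ such that

$$|\Lambda(G_u^t\Psi(x))-\Phi_u^t(x)|\le\varepsilon\qquad(x\in\Omega,\ u\in\mathcal U,\ 0\le t\le T).$$

The least such $N$ is denoted by $N_{\rm pred}(\varepsilon)$. It is denoted by $N_{\rm lin}(\varepsilon)$ if the decoder $\Lambda$ must be linear.

**Definition 3.** An *$\varepsilon$-embedding* of dimension $N$ consists of matrices $A_0,\dots,A_m$ and a bounded map $\Psi:\Omega'\to\mathbb C^N$ such that $|\Psi(x)-\Psi(y)|\ge|x-y|$ on $\Omega'$ and

$$|G_u^t\Psi(x)-\Psi(\Phi_u^t(x))|\le\varepsilon\qquad(x\in\Omega,\ u\in\mathcal U,\ 0\le t\le T).$$

The least such $N$ is denoted by $N_{\rm emb}(\varepsilon)$.

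The first inequality in Definition 3 fixes the scale of $\Psi$. A Koopman bilinear embedding in the sense of [1] becomes a $0$-embedding after multiplication by a constant. In a predictor, by contrast, $z(t)$ need not be close to a function of $x(t)$.

### B. Bounds for every analytic system

All our lower bounds rest on the following proposition. It says that the flows of (1) cannot be described accurately by much fewer than $\gamma_b(k)$ continuous parameters.

**Proposition 1.** For each $b\ge1$ there is $C$ such that the following holds for all large $k$. Let $\Theta:\mathcal U\times[0,T]\to\mathbb R^D$ be continuous, with $2D+2\le\gamma_b(k)$. Then there are $(u,t)$ and $(u',t')$ such that

$$\Theta(u,t)=\Theta(u',t'),\qquad\max_{x\in\Omega}|\Phi_u^t(x)-\Phi_{u'}^{t'}(x)|\ge k^{-Ck}.$$

*Proof.* See Appendix A. ∎

**Theorem 1.** Under Assumption 1, the following hold.

(i) For each $b\ge1$ there is $C$ such that, for all large $k$ and all $\varepsilon\le k^{-Ck}$,

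$$\gamma_b(k)\le4N_{\rm pred}(\varepsilon)^2+1,\qquad\gamma_b(k)\le4n\min\{N_{\rm lin}(\varepsilon),N_{\rm emb}(\varepsilon)\}+1.$$

(ii) There is $C$ such that $N_{\rm pred}(\varepsilon)\le n+1+K\gamma(K)$ with $K=\lceil C\ell\rceil$.

*Proof.* Part (ii) is proved in Appendix B. For (i), we attach a continuous map $\Theta$ to each model of dimension $N$.

For a predictor, take $\Theta=G_u^t$ and $D=2N^2$. If the decoder is linear, take $\Theta=\Lambda G_u^t$ and $D=2nN$. In both cases, two flows with the same value of $\Theta$ differ by at most $2\varepsilon$ on $\Omega$.

For an embedding, let $N'\le N$ be the dimension of the span of $\Psi(\Omega)$. Choose $x_1,\dots,x_{N'}\in\Omega$ so that $|\det(\Psi(x_1),\dots,\Psi(x_{N'}))|$, computed in that span, is at least half of its supremum. By Cramer's rule, $\Psi(x)=\sum_ic_i(x)\Psi(x_i)$ on $\Omega$ with $|c_i(x)|\le2$. Applying $G_u^t$ gives

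$$\Big|\Psi(\Phi_u^t(x))-\sum_ic_i(x)\Psi(\Phi_u^t(x_i))\Big|\le(2N+1)\varepsilon.$$

Take $\Theta=(\Phi_u^t(x_i))_{i}$, padded with zeros so that $D=2nN$. Since $\Psi$ does not decrease distances, two flows with the same value of $\Theta$ differ by at most $(4N+2)\varepsilon$.

Suppose that $\gamma_b(k)\ge2D+2$ in one of these cases. Then $N\le n(k+1)^n$, and Proposition 1 gives $(4N+2)\varepsilon\ge k^{-Ck}$. This is false for $\varepsilon\le k^{-(C+1)k}$ and large $k$. Hence $\gamma_b(k)\le2D+1$. ∎

**Remark 1.** Part (i) uses only the continuity of $G_u^t$ in $(u,t)$. It therefore also covers models $\dot z=A(t,u)z$ with any continuous $A$.

### C. Finite-dimensional Lie algebras and polynomial systems

The first consequence identifies what the condition in [1, Theorem 1] characterizes.

**Theorem 2.** Under Assumption 1, the following are equivalent.

- (I) The Lie algebra $\mathfrak Y$ is finite-dimensional.
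- (II) There is a finite-dimensional $0$-predictor.
- (III) $N_{\rm pred}(\varepsilon)$ stays bounded as $\varepsilon\to0$.

*Proof.* The implication (I)⇒(II) is proved in Appendix B, and (II)⇒(III) is immediate.

Suppose that $\dim\mathfrak Y=\infty$, and take any number $R$ of linearly independent $Y_i\in\mathfrak Y$. By analyticity and connectedness, their jets of some finite order are independent. After rescaling the $Y_i$, some $R\times R$ minor of these jets has modulus at least one. For large $k$ we have $\|Y_i\|_k\le2^k$, so Lemma 4 in Appendix E gives $\gamma_b(k)\ge R/2$, with $b$ independent of $R$. By Theorem 1(i), $N_{\rm pred}$ is unbounded. ∎

For polynomial systems with rational coefficients, the numerical growth function can be replaced by the exact one.

**Corollary 1.** Suppose in addition that the $X_j$ are polynomial with rational coefficients. Then, with $K=\lceil C\ell\rceil$,

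$$\gamma\big(\lfloor c\ell/\log\ell\rfloor\big)\le8N_{\rm pred}(\varepsilon)^2+2,\qquad N_{\rm pred}(\varepsilon)\le n+1+K\gamma(K).$$

*Proof.* Let $d\ge1$ bound the degrees, and let $a$ be a common denominator of the coefficients. The fields $a^{|w|}X_w$ with $|w|\le k$ have integer coefficients and degree at most $dk$. Choose a basis of $\mathfrak Y^{(k)}$ among them. Its $dk$-jets have a maximal minor that is a nonzero integer, so Lemma 4 gives $\gamma_b(dk)\ge\gamma(k)/2$. Apply Theorem 1, noting that $\varepsilon\le(dk)^{-Cdk}$ for $k=\lfloor c\ell/\log\ell\rfloor$ and small $c$. ∎

### D. Generic systems

This subsection gives a finite test that forces maximal growth. Let $n\ge2$, and consider the following condition for either of the two families of Section II-C.

- (G) For each $Q\in\mathfrak s_2$ there is $Y\in\mathfrak Y$ with $Y(x)=Q(x)+O(|x|^3)$.

**Theorem 3.** Under Assumption 1 and Condition (G), for every $\delta>0$,

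$$c\Big(\frac{\ell}{\log\ell}\Big)^{n}\le N_{\rm emb}(\varepsilon),\ N_{\rm lin}(\varepsilon)\le C_\delta\,\ell^{\,n+\delta},\qquad N_{\rm pred}(\varepsilon)\ge c\Big(\frac{\ell}{\log\ell}\Big)^{n/2}.$$

The upper bounds hold without (G).

*Proof.* See Appendix C. ∎

The next proposition gives the meaning of "generic" in this paper.

**Proposition 2.** For each $n\ge2$ there is a polynomial $\Delta$ in finitely many Taylor coefficients of $(X_0,X_1)$ such that $\Delta\ne0$ implies (G), and $\Delta$ does not vanish identically on pairs of degree at most two. For even $n$, the same holds within the class of Hamiltonian pairs.

In particular, for each $d\ge2$, Condition (G) holds on an open dense set of full measure among the polynomial systems of degree at most $d$, and likewise among the Hamiltonian ones.

*Proof.* It suffices to find one pair of degree two whose brackets span all 2-jets in the class. A nonzero maximal minor of the 2-jets of finitely many brackets then serves as $\Delta$. For the Hamiltonian class, Proposition 3 below supplies the pair.

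For the general class, take rationally independent $\mu_1,\dots,\mu_n$ and

$$X_0=\sum_i\mu_ix_i\partial_i,\qquad X_1=\sum_i\partial_i+\sum_{i\ne j}x_i\partial_j+x_1^2\partial_1+x_2^2\partial_1.$$

The monomials of $X_1$ are eigenvectors of $\operatorname{ad}_{X_0}$ with distinct eigenvalues, so each belongs to $\mathfrak Y$. Hence $\mathfrak Y$ contains the constant fields and $\mathfrak{sl}_n$. By irreducibility, $x_2^2\partial_1$ generates all divergence-free quadratic fields. The divergence identifies the remaining quotient with the irreducible module of linear functions, and $x_1^2\partial_1$ has nonzero divergence. Thus $\mathfrak Y$ contains all quadratic fields. Bracketing with constant fields gives all linear ones. ∎

### E. Hamiltonian systems

The square in Theorem 1(i) comes from counting the entries of $G_u^t$, although a prediction uses only the $N$ numbers $G_u^t\Psi(x)$. The next theorem shows that this count is nevertheless nearly sharp.

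**Theorem 4.** Under Assumption 1, let (1) be Hamiltonian with $n=2\nu$. Then there is an $\varepsilon$-predictor of dimension at most $C\ell^{\,\nu+1}$ whose encoder is polynomial and whose decoder is quadratic. If (G) also holds, then

$$\ell^{\,\nu-o(1)}\le N_{\rm pred}(\varepsilon)\le C\ell^{\,\nu+1},\qquad N_{\rm emb}(\varepsilon)=\ell^{\,2\nu+o(1)},\qquad N_{\rm lin}(\varepsilon)=\ell^{\,2\nu+o(1)}.$$

*Proof.* The predictor is constructed in Appendix D. The other estimates follow from Theorem 3. ∎

Letting $\nu\to\infty$ shows that the exponent $n/2$ in Theorem 3 cannot be replaced by $\alpha n$ for any fixed $\alpha>1/2$.

**Remark 2.** We record the origin of the main ingredients.

- Over short times, the passage from a finite-dimensional Lie algebra to an exact bilinear model is classical; see [6]. Theorem 2 adds arbitrary horizons and the implication (III)⇒(I).
- The use of the Borsuk–Ulam theorem against arbitrary decoders comes from the theory of nonlinear widths [14]. The greedy choice in Appendix A is of the kind used for reduced bases [15].
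- The variation formulas for flows belong to the chronological calculus [16].
- The upper bound in Theorem 3 is a Fourier–Galerkin estimate with a weighted energy as in [17].
- The classical limit of quantum dynamics is well known [18]. The idea that $N\times N$ matrices can stand for $N^2$ points also underlies the twisted Eguchi–Kawai model [19].

To our knowledge, Proposition 1 and the reduction of the model dimension by quantization in Theorem 4 are new.

## IV. Example and discussion

This section applies the results to $\nu$ unit masses joined by linear springs. The first mass is forced, and the last is attached to a wall by a nonlinear spring:

$$H_0=\frac12|p|^2+\frac12\sum_{i=1}^{\nu-1}(q_{i+1}-q_i)^2+\frac12q_\nu^2+\frac13q_\nu^3,\qquad H_1=-q_1.\tag{5}$$

For $\nu=1$ this is $\ddot q=-q-q^2+u$, a member of the family examined in [1].

**Proposition 3.** For the system (5), $\mathfrak Y$ contains all Hamiltonian polynomial vector fields of degree at most two. In particular, (G) holds.

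*Proof.* Let $\mathfrak h$ be the space of polynomials whose Hamiltonian fields lie in $\mathfrak Y$. It is closed under Poisson brackets and contains $1$, $q_1$, and $H_0$.

We have $\{q_i,H_0\}=p_i$. For $i<\nu$, the bracket $\{p_i,H_0\}$ equals $q_{i+1}$ plus a combination of $q_1,\dots,q_i$. So $\mathfrak h$ contains all linear functions. The bracket $\{p_\nu,H_0\}$ then gives $q_\nu^2\in\mathfrak h$, and $\{q_\nu^2,H_0\}$ gives $q_\nu p_\nu\in\mathfrak h$.

The operator $\{\cdot,q_\nu p_\nu\}$ multiplies a monomial by its degree in $q_\nu$ minus its degree in $p_\nu$. The only monomial of $H_0$ with eigenvalue $3$ is $q_\nu^3$. Hence $q_\nu^3$ and the quadratic part of $H_0$ both lie in $\mathfrak h$.

Let $v_t$ be the composition of $q_\nu$ with the time-$t$ flow of that quadratic part. Then $v_t^2\in\mathfrak h$. The linear functions $v_t$ span all linear functions, by the same recursion started from the other end of the chain. Moreover,

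$$\{v_t^2,v_s^2\}=4\{v_t,v_s\}\,v_tv_s.$$

The scalar $\{v_t,v_s\}$ is analytic in $(t,s)$, and its $s$-derivative at $(0,0)$ is $\{q_\nu,p_\nu\}=1$. So $v_tv_s\in\mathfrak h$ for a dense set of $(t,s)$, and $\mathfrak h$ contains all quadratic forms. Since $q_\nu^3\in\mathfrak h$, irreducibility gives all cubic forms. ∎

Assumption 1 holds for (5) on any given $\Omega$ when $T$ is small enough. One input and one nonlinear spring therefore already force the largest possible embedding exponent. For five masses, approximate embeddings need dimension $\ell^{\,10+o(1)}$, while the best predictor has dimension between $\ell^{\,5-o(1)}$ and $C\ell^{\,6}$.

The results also bound the residual discussed in [1]. Let $\Psi$ be $C^1$ with $|\Psi(x)-\Psi(y)|\ge|x-y|$ on $\Omega'$. Suppose that

$$\Big|L_{X_u}\Psi-\Big(A_0+\sum_ju_jA_j\Big)\Psi\Big|\le r\quad\text{on }\Omega'\times[-1,1]^m,$$

and that $\|G_u^t(G_u^s)^{-1}\|\le\kappa$ for all $u\in\mathcal U$ and $0\le s\le t\le T$. By variation of constants, this model is a $\kappa Tr$-embedding. Under (G), Theorem 3 gives

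$$\kappa Tr\ge\exp\big(-CN^{1/n}\log(N+1)\big),$$

however the dictionary is chosen or learned.

Finally, learned Koopman models are often trained to keep $z(t)$ close to $\Psi(x(t))$ [4]. Theorem 4 shows that imposing this uniformly, as in Definition 3, can nearly square the required dimension. This is a statement about dimension only. The predictor of Theorem 4 has large coefficients, and we make no claim about its conditioning or about learning it from data.

## V. Conclusion

For analytic control-affine systems on a fixed horizon, the growth of the generated Lie algebra bounds the dimension of approximate bilinear models from both sides. Bounded dimension corresponds exactly to a finite-dimensional algebra. For generic systems with $n\ge2$, approximate embeddings have exponent $n$ in $\log(1/\varepsilon)$, and arbitrary decoders can at best halve it. For Hamiltonian systems, quantization achieves this halving up to an additive one.

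Two gaps remain for arbitrary decoders. For generic Hamiltonian systems we locate the exponent only in $[n/2,\,n/2+1]$. For generic systems without Hamiltonian structure we locate it only in $[n/2,\,n]$.

## Appendix A: Proof of Proposition 1

Let $P_r\subset\mathbb C^n$ be the open polydisc of radius $r$ about the origin. Fix $\rho\in(0,1)$ such that $P_{6\rho}\cap\mathbb R^n\subset\Omega$ and the $X_j$ extend to bounded holomorphic fields on $P_{6\rho}$.

Put $Z_0=X_0$ and $Z_j=X_0+X_j$ for $j\ge1$. A *schedule* is a composition of flows

$$\Xi=e^{s_lZ_{j_l}}\circ\dots\circ e^{s_1Z_{j_1}}$$

with complex times $s_i$. Its *duration* is $\sum_i|s_i|$. Its inverse is a schedule of the same duration. If all times are positive and the duration $t$ is at most $T$, then $\Xi=\Phi_u^t$ for a piecewise constant $u\in\mathcal U$.

By Gronwall's inequality, there is $t_0\in(0,T]$ such that every schedule of duration less than $t_0$ is holomorphic in its times and in $x\in P_{4\rho}$, and satisfies

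$$|\Xi(x)-x|<\rho,\qquad\|D\Xi(x)-I\|\le\tfrac12.\tag{6}$$

Only such schedules occur below. Write $\Xi^*Y=(D\Xi)^{-1}\,Y\circ\Xi$. The fields $\Xi^*Z_j$ are uniformly bounded on $P_{4\rho}$.

Let $\mathcal H$ be $L^2(P_{2\rho};\mathbb C^n)$, regarded as a real Hilbert space. For holomorphic $V\in\mathcal H$, Cauchy's estimates on $P_{\rho/2}$, the bounds (6), and the mean value property give

$$|J^k\Xi^*V|\le C^k\sup_{P_{3\rho/2}}|V|\le C^k\|V\|_{\mathcal H}.\tag{7}$$

Set $\tau=k^{-n-2}$. We first replace brackets by pull-backs along short admissible trajectories.

**Lemma 1.** Let $k$ be large, and let $S$ be a space of real $k$-jets with $\dim S<\gamma_b(k)$. There are an index $j$ and a schedule $\Xi$ with fewer than $k$ factors, all with times in $[\tau,4\tau]$, such that

$$\operatorname{dist}(J^k\Xi^*Z_j,S)\ge k^{-Ck}.$$

*Proof.* By Definition 1, some $X_w$ with $|w|\le k$ has $\operatorname{dist}(J^kX_w,S)>k^{-bk}$. Substituting $X_j=Z_j-Z_0$ for $j\ge1$, we find

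$$W=\operatorname{ad}_{Z_{j_1}}\cdots\operatorname{ad}_{Z_{j_l}}Z_j,\qquad l<k,$$

whose jet has distance at least $2^{-k}k^{-bk}$ from $S$. If $l=0$, take $\Xi=\mathrm{id}$.

Otherwise, choose a real linear functional $\xi$ of norm one that vanishes on $S$ and has $\xi(J^kW)\ge2^{-k}k^{-bk}$. Extend it complex linearly, and set

$$g(s)=\xi(J^k\Xi_s^*Z_j),\qquad\Xi_s=e^{s_lZ_{j_l}}\circ\dots\circ e^{s_1Z_{j_1}}.$$

Then $g$ is holomorphic with $|g|\le C^k$ for $\sum|s_i|<t_0$, and $\partial_{s_1}\cdots\partial_{s_l}g(0)=\xi(J^kW)$.

Let $g_l$ be the homogeneous part of $g$ of degree $l$. The mixed difference of $g_l$ over the vertices $\{1,2\}^l$ annihilates every monomial of degree $l$ except $s_1\cdots s_l$, so it equals $\xi(J^kW)$. Hence some $v\in\{1,2\}^l$ has $|g_l(v)|\ge4^{-k}k^{-bk}$.

For large $k$ we have $8k\tau<t_0$. The function $h(\zeta)=g(4\tau\zeta v)$ is then holomorphic and bounded by $C^k$ on the unit disc. Its $l$-th Taylor coefficient is $(4\tau)^lg_l(v)$, so

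$$\max_{|\zeta|\le1/2}|h(\zeta)|\ge(2\tau)^l|g_l(v)|\ge k^{-Ck}.$$

By Lemma 2 in Appendix E, $|h(\zeta)|\ge k^{-Ck}$ for some real $\zeta\in[1/4,1/2]$, with a larger $C$. The schedule with times $4\tau\zeta v$ has the required properties. ∎

*Step 1: a trajectory with many independent variations.* Put $R=2D+2$, so that $R\le\gamma_b(k)\le n(k+1)^n$. Starting from $F_0=\mathrm{id}$, we define schedules $F_i$ and fields $V_i$ for $1\le i\le R$. Apply Lemma 1 to

$$S=\operatorname{span}\{J^k(F_{i-1}^{-1})^*V_a:a<i\}$$

to obtain $\Xi_i$ and $j_i$, and set

$$V_i=(\Xi_i\circ F_{i-1})^*Z_{j_i},\qquad F_i=e^{\tau Z_{j_i}}\circ\Xi_i\circ F_{i-1}.\tag{8}$$

All durations are at most $4k\tau R$, which is less than $t_0/2$ for large $k$.

Since $(F_{i-1}^{-1})^*V_i=\Xi_i^*Z_{j_i}$, Lemma 1 and (7) show that the distance in $\mathcal H$ from $V_i$ to the real span of $V_1,\dots,V_{i-1}$ is at least $d:=k^{-Ck}$.

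Let $\sigma_1\ge\dots\ge\sigma_R$ be the singular values of the map $\mathcal V:\mathbb R^R\to\mathcal H$, $\mathcal Vs=\sum_is_iV_i$. Their product is the product of these distances. Therefore

$$d^{\,2D+2}\le\sigma_1^{D+1}\sigma_{D+1}^{D+1}.$$

As $\sigma_1\le CR$, we obtain $\sigma_{D+1}\ge d^2/\sigma_1\ge k^{-Ck}$. Let $E\subset\mathbb R^R$ be a subspace of dimension $D+1$ on which $\|\mathcal Vs\|_{\mathcal H}\ge\sigma_{D+1}|s|$.

*Step 2: antipodal perturbations.* Let $F^{s}$ be the schedule obtained from $F_R$ by replacing the time $\tau$ displayed in (8) by $\tau+s_i$, for each $i$. By the chain rule,

$$\partial_{s_i}F^s\big|_{s=0}=DF_R\,V_i.$$

The map $F^s$ is holomorphic and bounded for complex $|s|<t_0/(2\sqrt R)$. Cauchy's estimates give, for $|s|\le t_0/(4\sqrt R)$,

$$\|F^s-F^{-s}-2DF_R\,\mathcal Vs\|_{\mathcal H}\le C_1R|s|^2.$$

Let $r$ be the least of $\tau/2$, $t_0/(4\sqrt R)$, and $\sigma_{D+1}/(2C_1R)$. By (6), every $s\in E$ with $|s|=r$ satisfies

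$$\|F^s-F^{-s}\|_{\mathcal H}\ge\sigma_{D+1}r-C_1Rr^2\ge\tfrac12\sigma_{D+1}r\ge k^{-Ck}.$$

The difference $F^s-F^{-s}$ is holomorphic and bounded by $2\rho$ on $P_{4\rho}$. Applying Lemma 2 to its components gives, with a larger $C$,

$$\max_{[-\rho,\rho]^n}|F^s-F^{-s}|\ge k^{-Ck}.\tag{9}$$

*Step 3: the Borsuk–Ulam theorem.* On the sphere $\{s\in E:|s|=r\}$, all times in $F^s$ are positive. So $F^s=\Phi_{u_s}^{t_s}$ on $[-\rho,\rho]^n$, where we set $u_s=0$ after time $t_s$. The pair $(u_s,t_s)$ depends continuously on $s$.

The sphere has dimension $D$, and $s\mapsto\Theta(u_s,t_s)$ takes values in $\mathbb R^D$. By the Borsuk–Ulam theorem, this map takes the same value at some pair $\pm s$. Together with (9), this proves the proposition. ∎

## Appendix B: Constructions for Theorems 1 and 2

Fix $x\in\Omega$ and $u\in\mathcal U$. Let $x_\lambda(t)$ solve

$$\dot x_\lambda=\lambda X_u(x_\lambda),\qquad x_\lambda(0)=x.\tag{10}$$

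At $\lambda=1$ this is $\Phi_u^t(x)$. For a time-dependent vector field $\eta$ with $\eta(0)=0$, put $e=\eta(x_\lambda)-\partial_\lambda x_\lambda$. Direct differentiation gives

$$\dot e=\lambda DX_u(x_\lambda)\,e+\big(\dot\eta+\lambda[X_u,\eta]-X_u\big)(x_\lambda),\qquad e(0)=0.\tag{11}$$

*Proof of Theorem 1(ii).* Define $\eta_l(t)\in\mathfrak Y^{(l)}$ for $1\le l\le K$ by

$$\dot\eta_1=X_u,\qquad\dot\eta_{l+1}=-[X_u,\eta_l],\qquad\eta_l(0)=0.$$

The vector $z=(x,1,\eta_1,\dots,\eta_K)$, whose first two entries are constant in time, obeys a system of the form (2). Its dimension is at most $n+1+K\gamma(K)$.

For $\eta=\sum_l\lambda^{l-1}\eta_l$, the forcing term in (11) is $\lambda^K[X_u,\eta_K](x_\lambda)$. Hence

$$\partial_\lambda x_\lambda(t)=\sum_{l=1}^K\lambda^{l-1}\eta_l(t)(x_\lambda(t))+O(\lambda^K).$$

Since $x_\lambda(t)=x$ at $\lambda=0$, comparison of powers of $\lambda$ determines the Taylor coefficients of $\lambda\mapsto x_\lambda(t)$ up to order $K$ from $z(t)$. By Lemma 3, a fixed linear combination of these coefficients is within $Ce^{-cK}$ of $\Phi_u^t(x)$. This combination is the decoder. ∎

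*Proof of (I)⇒(II) in Theorem 2.* By Ado's theorem, there is an injective linear map $A:\mathfrak Y\to\mathbb R^{d\times d}$ with

$$A([X,Y])=A(Y)A(X)-A(X)A(Y).$$

Let $\mathsf G$ be the connected matrix Lie group with Lie algebra $A(\mathfrak Y)$, carrying its Lie group topology. The fields $\hat Y(g,y)=(A(Y)g,Y(y))$ on $\mathsf G\times M$ satisfy $[\hat X,\hat Y]=\widehat{[X,Y]}$. They span an involutive distribution that projects isomorphically onto the tangent spaces of $\mathsf G$.

By the Frobenius theorem and the compactness of $\Omega'$, there are a neighborhood $O$ of $I$ in $\mathsf G$ and a map $a:O\times\Omega'\to M$ such that the graph of $a(\cdot,y)$ is an integral manifold through $(I,y)$.

Let $\eta_\lambda(t)\in\mathfrak Y$ and $g_\lambda(t)\in\mathsf G$ solve

$$\dot\eta_\lambda=X_u-\lambda[X_u,\eta_\lambda],\quad\eta_\lambda(0)=0,\qquad\dot g_\lambda=\lambda A(X_u)g_\lambda,\quad g_\lambda(0)=I.$$

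The element $\eta_\lambda(t)$ is bounded uniformly in $u$, $t$, and $\lambda\in[0,1]$. Identity (11), applied to the fields $\hat X_j$, gives

$$\partial_\lambda g_\lambda=A(\eta_\lambda)g_\lambda,\qquad\partial_\lambda x_\lambda=\eta_\lambda(x_\lambda).$$

Choose an integer $R$, independent of $u$ and $t$, such that $g_\lambda g_{i/R}^{-1}\in O$ for $i/R\le\lambda\le(i+1)/R$. For fixed $t$, the curve $\lambda\mapsto(g_\lambda g_{i/R}^{-1},x_\lambda)$ is tangent to the distribution. It starts at $(I,x_{i/R})$, and $x_{i/R}\in\Omega'$ because (10) is a slowed-down admissible trajectory. Thus

$$x_{(i+1)/R}(t)=a\big(g_{(i+1)/R}(t)\,g_{i/R}(t)^{-1},\ x_{i/R}(t)\big).$$

The bilinear state $(x,g_{1/R},g_{2/R},\dots,g_1)$ therefore determines $\Phi_u^t(x)$ exactly. ∎

## Appendix C: Proof of Theorem 3

*Lower bounds.* Choose a basis $Q_1,\dots,Q_r$ of $\mathfrak s_2$ with integer coefficients. By (G), there are $k_0\ge2$ and $Y_i\in\mathfrak Y^{(k_0)}$ with $Y_i=Q_i+O(|x|^3)$.

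For a word $w$ of length $l\le k$ in the letters $1,\dots,r$, the iterated brackets satisfy

$$Y_w=Q_w+O(|x|^{l+2}),\qquad Q_w\in\mathfrak s_{l+1}.$$

By (3), $\|Y_w\|_{k_0k}\le a^k$ for a constant $a$.

By (4), for each $l\le k$ we can select words of length $l$ whose $Q_w$ form a basis of $\mathfrak s_{l+1}$. We also select equally many Taylor coefficients of degree $l+1$ on which this basis has nonzero determinant. The resulting minor of the jets $J^{k_0k}Y_w$ is block triangular, and its diagonal blocks are nonsingular integer matrices. Its modulus is therefore at least one.

The size of this minor is $\sum_{l\le k}\dim\mathfrak s_{l+1}\ge ck^n$. Lemma 4 gives $\gamma_b(k_0k)\ge ck^n$. The lower bounds follow from Theorem 1(i) with $k=\lfloor c\ell/\log\ell\rfloor$.

*Upper bounds.* Rescale the coordinates so that $\Omega'\subset(-\pi/2,\pi/2)^n$. This changes errors only by a constant factor. Fix $\theta\in(0,1)$ and put $\mu_\alpha=(1+|\alpha|)^\theta$ for $\alpha\in\mathbb Z^n$.

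Choose a cutoff $\chi$ of Gevrey order $s_0\in(1,1/\theta)$, compactly supported in $M\cap(-\pi,\pi)^n$ and equal to one near $\Omega'$. Such cutoffs exist, and their products with analytic functions have Fourier coefficients $O(e^{-c|\alpha|^{1/s_0}})$ [20]. In particular, the periodic extensions of $\chi X_j$ and $\chi x_i$ have Fourier coefficients $O(e^{-2\mu_\alpha})$.

Let $\Pi$ be the projection onto the modes $|\alpha|\le K$. Define

$$\Psi(x)=\big(e^{-\mu_\alpha}e^{i\alpha\cdot x}\big)_{|\alpha|\le K},\qquad A_j\Psi=\Pi L_{\chi X_j}\Psi.$$

Fix $u$, $t$, and a unit row vector $v$. Write $L_s=L_{\chi X_{u(s)}}$ and $f_s=vG_u^t(G_u^s)^{-1}\Psi$. Then $\partial_sf_s=-\Pi L_sf_s$. Differentiating $f_s(\Phi_u^s(x))$ gives

$$v\big(\Psi(\Phi_u^t(x))-G_u^t\Psi(x)\big)=\int_0^t\big((I-\Pi)L_sf_s\big)(\Phi_u^s(x))\,ds.\tag{12}$$

We estimate $f_s$ uniformly in $K$. Let $\mu$ be the Fourier multiplier with symbol $\mu_\alpha$, and let $\|\cdot\|$ be the normalized $L^2$ norm on the torus. For $0<\sigma\le1$, the operator $E=e^{\sigma\mu}L_se^{-\sigma\mu}-L_s$ has matrix entries

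$$E_{\alpha\beta}=i\big(\widehat{\chi X_{u(s)}}(\alpha-\beta)\cdot\beta\big)\big(e^{\sigma(\mu_\alpha-\mu_\beta)}-1\big).$$

We use $|e^a-1|\le|a|e^{|a|}$ and the elementary inequalities

$$|\mu_\alpha-\mu_\beta|\le\mu_{\alpha-\beta},\qquad|\beta|\,|\mu_\alpha-\mu_\beta|\le|\alpha-\beta|\,\mu_\beta,\qquad\mu_\beta\le\mu_\alpha\mu_{\alpha-\beta}.$$

They give

$$|E_{\alpha\beta}|\le C\sigma\,|\alpha-\beta|\,\mu_{\alpha-\beta}^{1/2}\,e^{-\mu_{\alpha-\beta}}\,(\mu_\alpha\mu_\beta)^{1/2}.$$

By Young's inequality, $|\langle Eg,g\rangle|\le B\sigma\|\mu^{1/2}g\|^2$ for a constant $B$. Integration by parts gives $|\operatorname{Re}\langle L_sg,g\rangle|\le C\|g\|^2$.

Now put $\sigma(s)=e^{-B(t-s)}$ and $g_s=e^{\sigma(s)\mu}f_s$. Since $\Pi g_s=g_s$,

$$\tfrac12\partial_s\|g_s\|^2=B\sigma\|\mu^{1/2}g_s\|^2-\operatorname{Re}\langle(L_s+E)g_s,g_s\rangle\ge-C\|g_s\|^2.$$

As $\|g_t\|=1$, we get $\|g_s\|\le e^{CT}$ for $0\le s\le t$. Since $\sigma(s)\ge e^{-BT}$, the Fourier coefficients of $f_s$, and hence those of $L_sf_s$, are $O(e^{-c\mu_\alpha})$ uniformly. Equation (12) yields

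$$|\Psi(\Phi_u^t(x))-G_u^t\Psi(x)|\le Ce^{-cK^\theta}.\tag{13}$$

The map $\Psi$ contains a fixed multiple of each $e^{ix_j}$. A multiple of $\Psi$ that is independent of $K$ therefore does not decrease distances on $\Omega'$, and (13) makes it a $Ce^{-cK^\theta}$-embedding.

Next, write the truncated Fourier series of $\chi x$ as $\Lambda\Psi$. The norm of the matrix $\Lambda$ is bounded independently of $K$, and $|\Lambda\Psi(x)-x|\le Ce^{-K^\theta}$ on $\Omega'$. So (13) also gives a $Ce^{-cK^\theta}$-predictor with a linear decoder.

Both models have dimension at most $(2K+1)^n$. Take $K=\lceil C\ell^{1/\theta}\rceil$ with $\theta=n/(n+\delta)$. ∎

## Appendix D: Proof of Theorem 4

Let $H_{j,r}$, $r\ge1$, be the homogeneous parts of the Taylor series at the origin of a Hamiltonian of $X_j$. Put $h_r(t)=H_{0,r}+\sum_ju_j(t)H_{j,r}$.

*Step 1: the quantities to be computed.* For $x=(q^0,p^0)\in\Omega$, let $y_\lambda$ solve

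$$\dot y_\lambda=\lambda X_u(\lambda y_\lambda),\qquad y_\lambda(0)=x.\tag{14}$$

Let $y^{(l)}(t)$ be its Taylor coefficients at $\lambda=0$. By Lemma 3,

$$\Big|\Phi_u^t(x)-\sum_{l=0}^K\omega_{K,l}\,y^{(l)}(t)\Big|\le\frac\varepsilon2\qquad\text{for }K=\lceil C\ell\rceil.\tag{15}$$

For small $\lambda$, equation (14) has the Hamiltonian $\sum_r\lambda^rh_r(t)$. Thus every polynomial $f$ satisfies

$$\frac{d}{dt}f(y_\lambda)=\sum_{r\ge1}\lambda^r\{f,h_r(t)\}(y_\lambda).\tag{16}$$

*Step 2: quantization.* For $\hbar>0$, define operators on $\mathbb R[q]$ by $\operatorname{Op}(q^\alpha p^\beta)=q^\alpha(\hbar\partial_q)^\beta$ and linearity. The Leibniz rule gives $\operatorname{Op}(f)\operatorname{Op}(g)=\operatorname{Op}(f\star g)$, where

$$f\star g=\sum_\beta\frac{\hbar^{|\beta|}}{\beta!}\,\partial_p^\beta f\,\partial_q^\beta g.$$

Set $B_r(t)=\hbar^{-1}\operatorname{Op}(h_r(t))$. Then

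$$B_r\operatorname{Op}(f)-\operatorname{Op}(f)B_r=\operatorname{Op}(\mathcal L_r^\hbar f),\qquad\mathcal L_r^\hbar f=\hbar^{-1}(h_r\star f-f\star h_r).\tag{17}$$

The expression $\mathcal L_r^\hbar f$ is a polynomial in $\hbar$ with constant term $\{f,h_r\}$. Its degree in $(q,p)$ is at most $\deg f+r$.

Define operators $U_l,V_l$ on $\mathbb R[q]$ and $\mathcal K_l^\hbar$ on $\mathbb R[q,p]$ as follows. For $l=0$ they are identities. For $l\ge1$ they vanish at $t=0$ and satisfy

$$\dot U_l=-\sum_{r=1}^lB_rU_{l-r},\qquad\dot V_l=\sum_{r=1}^lV_{l-r}B_r,\qquad\dot{\mathcal K}_l^\hbar=\sum_{r=1}^l\mathcal K_{l-r}^\hbar\mathcal L_r^\hbar.$$

Differentiating in $t$ and using (17), we obtain by induction on $l$ that

$$\sum_{a+b=l}V_a\operatorname{Op}(f)\,U_b=\operatorname{Op}(\mathcal K_l^\hbar f)\qquad\text{for every polynomial }f.\tag{18}$$

Similarly, (16) shows by induction that $(\mathcal K_l^0f)(x)$ is the coefficient of $\lambda^l$ in $f(y_\lambda(t))$.

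Let $\pi_i$ be the $i$-th coordinate function on $\mathbb R^{2\nu}$. For $l\le K$, the polynomial $\mathcal K_l^\hbar\pi_i$ has degree at most $K+1$. For fixed $K$, it is a polynomial in $\hbar$ of bounded degree whose coefficients are bounded uniformly in $u$ and $t$. Therefore

$$(\mathcal K_l^\hbar\pi_i)(x)\longrightarrow y_i^{(l)}(t)\quad(\hbar\to0),\qquad\text{uniformly in }x\in\Omega,\ u\in\mathcal U,\ t\le T.\tag{19}$$

*Step 3: a finite-dimensional state.* Let $\mathcal P_d$ be the space of polynomials in $q\in\mathbb R^\nu$ of degree at most $d$. Encode $x=(q^0,p^0)$ by a polynomial and a linear functional:

$$\psi_0(q)=\sum_{j=0}^{K+1}\frac1{j!}\Big(\frac{p^0\cdot(q-q^0)}{\hbar}\Big)^j,\qquad\phi_0(g)=g(q^0).$$

We have $(\hbar\partial_q)^\beta\psi_0(q^0)=(p^0)^\beta$ for $|\beta|\le K+1$. Hence

$$\phi_0\big(\operatorname{Op}(f)\psi_0\big)=f(x)\qquad\text{whenever }\deg f\le K+1.\tag{20}$$

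The latent state $z$ consists of

$$\psi_l=U_l\psi_0\in\mathcal P_{K+1+l},\qquad\phi_l=(\phi_0\circ V_l)\big|_{\mathcal P_{2K+2-l}},\qquad0\le l\le K.$$

These satisfy

$$\dot\psi_l=-\sum_{r=1}^lB_r\psi_{l-r},\qquad\dot\phi_l=\sum_{r=1}^l\phi_{l-r}\circ B_r.\tag{21}$$

The operator $B_r$ raises degrees by at most $r$, so (21) closes exactly on the stated spaces. Each $B_r$ is affine in $u$ and independent of $x$. Thus (21) is a system of the form (2), with

$$N\le2(K+1)\binom{2K+2+\nu}{\nu}\le C\ell^{\,\nu+1}.$$

Its initial state is polynomial in $x$.

*Step 4: the decoder.* Define the quadratic map

$$\Lambda_i(z)=\sum_{l=0}^K\omega_{K,l}\sum_{a+b=l}\phi_a\big(\operatorname{Op}(\pi_i)\psi_b\big),\qquad1\le i\le2\nu.$$

Each term is defined, because $\operatorname{Op}(\pi_i)\psi_b$ has degree at most $K+2+b\le2K+2-a$. By (18) and (20),

$$\Lambda_i(z(t))=\sum_{l=0}^K\omega_{K,l}\,(\mathcal K_l^\hbar\pi_i)(x).$$

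By (19), we can choose $\hbar>0$ so that $\Lambda(z(t))$ is uniformly within $\varepsilon/2$ of the sum in (15). The model is then an $\varepsilon$-predictor. ∎

## Appendix E: Collection of Lemmas

**Lemma 2.** Let $I\subset(-1,1)$ be a compact interval of positive length, let $0<r<1$, and let $d\ge1$. There is $\omega\in(0,1)$ such that every holomorphic function $h$ on the unit polydisc of $\mathbb C^d$ with $|h|\le B$ satisfies

$$\max_{|\zeta_1|,\dots,|\zeta_d|\le r}|h(\zeta)|\le B^{1-\omega}\Big(\max_{I^d}|h|\Big)^\omega.$$

*Proof.* For $d=1$ this is the two-constants theorem [21, Section 4.3] for the unit disc slit along $I$. The harmonic measure of $I$ is bounded below on $\{|\zeta|\le r\}\setminus I$. For $d>1$, apply the one-variable bound to each variable in turn. ∎

**Lemma 3.** There are numbers $\omega_{K,l}\in\mathbb C$, independent of $x\in\Omega$, $u\in\mathcal U$, and $t\le T$, with the following property. If $\sum_lf_l\lambda^l$ is the Taylor series at $\lambda=0$ of the time-$t$ solution of (10) or of (14), then

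$$\Big|\Phi_u^t(x)-\sum_{l=0}^K\omega_{K,l}f_l\Big|\le Ce^{-cK}.$$

*Proof.* Let $\xi_\lambda$ solve $\dot\xi_\lambda=\lambda^2X_u(\xi_\lambda)$ with $\xi_\lambda(0)=\lambda x$. The solution of (14) is

$$y_\lambda(t)=x+\lambda\int_0^tX_u(\xi_\lambda)\,ds.$$

For $\lambda\in[0,1]$, both $x_\lambda$ and $\xi_\lambda$ are slowed-down admissible trajectories starting in $\Omega$, so they stay in $\Omega'$. The $X_j$ extend holomorphically to a complex neighborhood of $\Omega'$. By Gronwall's inequality, $x_\lambda(t)$ and $y_\lambda(t)$ are therefore holomorphic and uniformly bounded for $\lambda$ in a fixed bounded convex open neighborhood $W$ of $[0,1]$. Let $f(\lambda)$ be either function, so that $f(1)=\Phi_u^t(x)$.

Take a conformal map $\varphi$ of the unit disc onto $W$ with $\varphi(0)=0$ and $\varphi(\vartheta)=1$, where $0<\vartheta<1$. The Taylor coefficients of $f\circ\varphi$ are uniformly bounded. Its Taylor polynomial of degree $K$, evaluated at $\vartheta$, is thus within $C\vartheta^K$ of $f(1)$. That value is a linear combination of $f_0,\dots,f_K$ with weights depending only on $\varphi$ and $K$. ∎

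**Lemma 4.** For each $a\ge1$ there is $b\ge1$ such that the following holds for all large $k$. Let $Y_1,\dots,Y_R\in\mathfrak Y^{(k)}$ satisfy $\|Y_i\|_k\le a^k$. If some $R\times R$ minor of the matrix $(J^kY_1,\dots,J^kY_R)$ has modulus at least one, then $\gamma_b(k)\ge R/2$.

*Proof.* We use the polydiscs of Appendix A. By Cauchy's estimates, bracketing with an $X_j$ multiplies a supremum norm by at most $Ck$ if the radius is reduced by $\rho/k$. Hence $|J^kX_w|\le k^{Ck}$ for $|w|\le k$.

Since $R\le n(k+1)^n$, all singular values of the matrix are at most $k^{C_1k}$ for a constant $C_1\ge1$. By the Cauchy–Binet formula, their product is at least one.

Put $b=C_1+1$, and suppose that $\gamma_b(k)<R/2$. Projecting the columns onto the subspace in Definition 1 changes the matrix by at most $\eta=\sqrt R\,a^kk^{-bk}$ in operator norm, and produces a matrix of rank less than $R/2$. So at least $R/2$ singular values are at most $\eta$. For large $k$, the product of all singular values is then at most $(\eta\,k^{C_1k})^{R/2}<1$, a contradiction. ∎
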